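# The Exact Limit of Band Gap Gain in Many-Band WiFi Sensing with Unknown Phase and Timing Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading the subbands of a WiFi sensing system sharpens the likelihood but multiplies its side lobes. We determine how far this trade can be pushed when every band has an unknown phase and timing offset. We fix $K\ge2$ paths, $N>K$ subcarriers per band and the per-band signal-to-noise ratio (SNR), draw the channel from a compactly supported bounded density, and let the number $M$ of disjoint, non-adaptively placed bands grow. We find a single-letter function $C$ of the channel such that all relative delays can be estimated to accuracy $e^{-MR}$ when $R<C$, whereas no placement and no estimator achieves this when $R>C$. Random placement attains the limit. For random placement and all but at most $K-1$ values of $R$, each delay difference has either full-aperture accuracy or no exponential accuracy at all. We evaluate $C$, with error bounds, for separated paths and at low SNR. For orthogonal paths without timing offsets, it equals the shared information of the paths.

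**Index Terms:** WiFi sensing, multiband fusion, phase distortion, strong converse, shared information.

## I. Introduction

Multiband WiFi sensing estimates path delays from narrow subbands scattered over a wide aperture. The phase rotation between subbands can make the main lobe of the likelihood as narrow as the inverse aperture. Hu et al. [1] extract this *band gap gain* by a coarse subspace estimate followed by stochastic particle-based variational Bayesian inference (SPVBI). In their two-band simulations, accuracy improves each time the gap is widened.

Two effects oppose this improvement. A wider aperture creates more side lobes that noise can lift above the main lobe. Moreover, each band has its own phase and timing offset, so the paths have only one another as a phase reference. We ask how wide an aperture $M$ such bands can support.

Earlier analyses fall into the three groups of Table I. To our knowledge, none gives matching global bounds for several paths under these offsets.

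**Table I. Closest earlier work.**

| Category | Results | Scope |
|---|---|---|
| Local bounds | Cramér–Rao and resolution limits with offsets [2] | Side-lobe errors are not captured |
| Ambiguity analyses | Ziv–Zakai bound [2], side-lobe structure [3], threshold SNR [4], unambiguous range of random carriers [5] | The Ziv–Zakai bound is for one path without offsets; [4] and [5] also treat one path |
| Information thresholds | Exponential accuracy by modulation [6], sequence phase detection [7], multi-view matching [8] | Different observation models |

The closest in form is Wang and Hu [8]. They show that shared information, a quantity from secret key agreement [9] and clustering [10], governs full and partial recovery of independent permutations of several views. A related quantity is used for image registration in [11]. In our problem the paths are superimposed, their gains are unknown, and they all see the same carriers. Errors on different paths can therefore be locked in integer ratios, and the analysis must cover all subtori of the phase torus instead of only partitions of the paths.

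Our contributions, all for fixed $K$ and $N$ under the model of Section II, are as follows.

- **Exact threshold.** As $M\to\infty$, we prove a strong converse for all disjoint non-adaptive placements and a matching construction (Theorem 1).
- **Behavior beyond the threshold.** For random placement, we identify which delay combinations keep the gain (Theorem 2). Below the threshold, the global optimum of a two-stage mean-field scheme succeeds under a mild extra condition on the prior (Corollary 1).
- **Evaluation.** For separated paths, and for arbitrary delays at low SNR, the threshold reduces, up to bounded errors, to a minimum of $K-1$ explicit terms (Theorems 3 and 4).

The accuracy criterion follows [6]. The proofs borrow the change-of-measure converse [12], Wald's covering argument [13], and the sorting of errors by rank used for shared linear codes [14].

Section II sets up the model, Section III states the threshold, Section IV evaluates it, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

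*Notations:* $\mathbb T=\mathbb R/\mathbb Z$, $\odot$ is the entrywise product, and $D(\cdot\|\cdot)$ is the Kullback–Leibler (KL) divergence in nats. "Whp" means with probability tending to one as $M\to\infty$, and $o_P$, $O_P$ denote orders in probability.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1] with bands of equal size. The subcarrier spacing is the unit of frequency, so each band has width $B=N$. Subcarrier $i=0,\dots,N-1$ of band $m=1,\dots,M$ yields

$$y_m^{(i)}=\frac{e^{j\phi_m}}{\sqrt N}\sum_{k=1}^K a_k\,e^{-j2\pi(f_m+i)(\tau_k+\delta_m)}+z_m^{(i)}. \tag{1}$$

The phases $\phi_m$ are uniform, the timing offsets $\delta_m$ are $\mathcal N(0,\sigma^2)$, and the noise is $\mathcal{CN}(0,1)$. All are independent. Path $k$ has per-band SNR $s_k=|a_k|^2$, and $S=\sum_ks_k$. The channel is $\theta=(a,\tau)$.

**Assumption 1.** The numbers $K\ge2$, $N>K$ and $\sigma\ge0$ are fixed and known. The prior $\Pi$ of $\theta$ has a bounded density supported in a compact subset $\Theta$ of $\{a_k\neq0\ \forall k,\ 0<\tau_1<\dots<\tau_K<1\}$.

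### B. Problem Formulation

A *plan* $(f_1,\dots,f_M)$ is chosen before any data are seen. It is *admissible* if $|f_m-f_{m'}|\ge B$ for $m\ne m'$. Its aperture is unrestricted. Put $n=K-1$, and let $\Delta=(\tau_k-\tau_1)_{k=2}^K\in\mathbb R^n$ be the relative delays. We study

$$P_M^*(R)=\sup\ \Pr\{\|\hat\Delta-\Delta\|_\infty\le e^{-MR}\},$$

where the supremum is over admissible plans and possibly randomized estimators.

**Remark 1.** The absolute delay cannot be estimated to accuracy $\epsilon_M=o(M^{-1/2})$ under any plan. By (2) below, shifting all delays by $t$ changes the law of the data by $O(Mt^2)$ in KL divergence. It changes the prior by $o(1)$ in total variation as $t\to0$. Hence, for each fixed $i$, the event $\{|\hat\tau_1-\tau_1-3i\epsilon_M|\le\epsilon_M\}$ has the same probability as for $i=0$, up to $o(1)$. These events are disjoint, so that probability tends to zero.

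### C. Equivalent Single-Band Channel

Write points of $\mathbb T^n$ as $x=(x_2,\dots,x_K)$, with $x_1=0$. Define

$$v(\tau)=N^{-1/2}(e^{-j2\pi i\tau})_{i=0}^{N-1},\qquad h_\theta(x)=\sum_ka_ke^{-j2\pi x_k}v(\tau_k),$$

and $U(\phi,\delta)=e^{j\phi}\,\mathrm{diag}(e^{-j2\pi i\delta})_i$. Then (1) becomes

$$y_m=U(\phi_m',\delta_m)\,h_\theta(X_m)+z_m,\qquad X_m=f_m\Delta \bmod 1, \tag{2}$$

where $\phi_m'=\phi_m-2\pi f_m(\tau_1+\delta_m)$ is uniform and independent of $(\theta,\delta_m)$. With $\nu$ the noise density, the likelihood is $L(\theta)=\prod_mp_\theta(y_m|X_m)$, where

$$p_\theta(y|x)=\nu(y)\,\mathbb E_{\phi,\delta}\exp\big(2\,\mathrm{Re}\,y^HUh_\theta(x)-\|h_\theta(x)\|^2\big).$$

For bounded $\theta$, the map $h$ is bounded and Lipschitz. Thus, for some constant $c_0$,

$$\begin{aligned}\Big|\ln\frac{p_\theta(y|x)}{\nu(y)}\Big|&\le c_0(1+\|y\|),\\ \Big|\ln\frac{p_\theta(y|x)}{p_{\theta'}(y|x')}\Big|&\le c_0(1+\|y\|)\big(\|\theta-\theta'\|+\|x-x'\|\big).\end{aligned} \tag{3}$$

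Both bounds survive averaging over shifts of $x$. Consequently, all single-band log-likelihood ratios below have bounded variance, and all single-band integrals are continuous in their parameters. Finally,

$$\mathbb E[yy^H|x]=\mathbf I+\chi\odot h_\theta(x)h_\theta(x)^H,\qquad \chi_{ii'}=e^{-2\pi^2\sigma^2(i-i')^2}. \tag{4}$$

## III. The Limit of Band Gap Gain

### A. Error Directions

A *subtorus* $G$ is a closed connected subgroup of $\mathbb T^n$. It is the image of a subspace $V_G\subseteq\mathbb R^n$ spanned by integer vectors. Let $d_G=\dim V_G$ and $\Lambda_G=\mathbb Z^n\cap V_G^\perp$. The groups $\Lambda_G$ are exactly the *saturated* subgroups of $\mathbb Z^n$, those with torsion-free quotient. The indicator of $\Lambda_G$ is the Fourier transform of the uniform law on $G$.

For $g$ uniform on $G$ and $X$ uniform on $\mathbb T^n$, set

$$p_\theta^G(y|x)=\mathbb E_g\,p_\theta(y|x+g),\qquad I_G(\theta)=\mathbb E_X\,D\big(p_\theta(\cdot|X)\,\|\,p_\theta^G(\cdot|X)\big).$$

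Equivalently, $I_G=I(X;Y\mid X\bmod G)$. If a kernel $q(y|x)$ is invariant under shifts of $x$ by $G$, so is $\ln(p^G/q)$. Therefore

$$\mathbb E_XD(p\|q)=I_G+\mathbb E_XD(p^G\|q). \tag{5}$$

Informally, an aperture $e^{MR}$ creates about $e^{MRd_G}$ side lobes along $V_G$, and each band supplies $I_G$ nats against them. Accordingly, define

$$\Phi_\theta(G)=Rd_G-I_G(\theta),\qquad C(\theta)=\inf_{G\ne\{0\}}\frac{I_G(\theta)}{d_G}. \tag{6}$$

**Lemma 1 (Dominant direction).** For each $\theta\in\Theta$, we have $C(\theta)>0$. The function $\Phi_\theta$ has a unique maximizer for all but at most $K-1$ values of $R>0$. If $R<C(\theta)$, its unique maximizer is $\{0\}$.

The proof is in Appendix A.

### B. Main Results

**Theorem 1 (Exact threshold).** Under Assumption 1, for every $R>0$,

$$\Pi\{C(\theta)>R\}\le\liminf_{M\to\infty}P_M^*(R)\le\limsup_{M\to\infty}P_M^*(R)\le\Pi\{C(\theta)\ge R\}.$$

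Thus accuracy $1/W$ requires, and is achieved by, $(1+o(1))\ln(W/B)/C(\theta)$ bands. The construction is the *random plan*, in which the $f_m$ are independent and uniform on $[0,W]$ with $W=e^{MR}$. The next theorem describes this plan on both sides of the threshold.

**Theorem 2 (All or nothing).** Under Assumption 1, use the random plan. Fix a subtorus $G$ and $c\in\mathbb R^n$. Let $E_G$ be the set of channels for which $G$ is the unique maximizer of $\Phi_\theta$.

(a) If $c\perp V_G$, a posterior sample $\Delta'$ satisfies, for every $\xi>0$,
$$\Pr\{\theta\in E_G,\ |c^T(\Delta'-\Delta)|>\xi/W\}\to0.$$

(b) If $c\not\perp V_G$, every estimator satisfies, for every $\epsilon>0$,
$$\Pr\{\theta\in E_G,\ |c^T(\hat\Delta-\Delta)|\le e^{-\epsilon M}\}\to0.$$

Appendix B proves the upper bound in Theorem 1. Appendix C proves Theorem 2 and the lower bound.

### C. A Two-stage Scheme at the Limit

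The architecture of [1] attains the threshold in the following idealized form.

1. **Coarse estimation.** Estimate the moments $\sum_ks_ke^{-j2\pi i\tau_k}$, $|i|\le K$, from the sample covariance of the $y_m$ using (4). Apply Prony's method to obtain $\hat\tau$.
2. **Refined estimation.** Restrict the joint posterior of $\theta$ and the offsets to the window $\|\tau-\hat\tau\|_\infty\le M^{-1/4}$. Consider distributions that factorize over the real coordinates of $(a,\tau_1,\Delta)$ and over the $M$ pairs $(\phi_m',\delta_m)$. Output one, $q^*$, whose KL divergence to the restricted posterior is within $1$ of the infimum.

**Corollary 1.** In addition to Assumption 1, let $\Theta$ be a box on which the prior density is bounded away from zero. Under the random plan and on the event $C(\theta)>R$, we have $q^*\{\|\Delta'-\Delta\|_\infty>\xi/W\}\to0$ in probability for every $\xi>0$.

The proof is in Appendix D. The corollary concerns a global variational optimum with continuous factors for $\theta$. It makes no claim about the SPVBI iterations.

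## IV. Evaluation of the Threshold

Sort the path SNRs as $s_{(1)}\le\dots\le s_{(K)}$, and put $S_d=S-\sum_{k\le d}s_{(k)}$.

### A. Separated Paths

Let $F(s_1,\dots,s_r)$ be the mutual information between $(\varphi_1,\dots,\varphi_r,\delta)$ and the outputs $\sqrt{s_k}e^{j\varphi_k}v(\delta)+z_k$, $k\le r$. The phases are independent and uniform, and $\delta\sim\mathcal N(0,\sigma^2)$. Define

$$J_d=F(s_{(1)},\dots,s_{(d)},S_d)-F(S).$$

**Theorem 3.** Let $\rho$ be the smallest distance modulo one between two delays, and set

$$\beta=4KS\Big(\frac1{B\rho}+2e^{-\rho^2/(32\sigma^2)}\Big),$$

where the exponential is zero if $\sigma=0$. Then

$$\Big|C(\theta)-\min_{1\le d<K}\frac{J_d}{d}\Big|\le\beta.$$

The difference is zero if $\sigma=0$ and the $v(\tau_k)$ are orthogonal.

The proof is in Appendix E. For $\sigma=0$, let $\psi(s)=I(\varphi;\sqrt se^{j\varphi}+z)$ be the scalar information of a uniform phase. Then

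$$\min_d\frac{J_d}d=\min_{1\le d<K}\frac{\sum_{k\le d}\psi(s_{(k)})+\psi(S_d)-\psi(S)}{d}. \tag{7}$$

The same appendix identifies (7) with the shared information

$$\min_{|\mathcal P|\ge2}\frac{D\big(P_Y\,\|\prod_{A\in\mathcal P}P_{Y_A}\big)}{|\mathcal P|-1}$$

of the phasors $Y_k=\sqrt{s_k}e^{j\varphi}+z_k$, where $\mathcal P$ ranges over partitions of the paths.

### B. Low SNR

**Theorem 4.** Let $\kappa=N^{-2}\sum_{i,i'}\chi_{ii'}^2$. For $S\le1$ and arbitrary distinct delays,

$$C(\theta)=\kappa\min_{1\le d<K}\frac1d\sum_{k\le d}\sum_{l>k}s_{(k)}s_{(l)}+O(S^3).$$

The implied constant depends only on $K$ and $N$.

The proof is in Appendix F. The leading term does not depend on whether a single band resolves the paths.

## V. Performance Analysis

*Impact of the number of paths.* For $K$ equal paths, Theorem 4 gives $C\sim\kappa Ks^2/2$ as $s\to0$. So $K$ weak paths need only a fraction $2/K$ of the bands that two such paths need, although there are more delays to find. For equal orthogonal paths with $\sigma=0$, concavity of $\psi$ puts the minimum in (7) at $d=K-1$. Since $\psi(s)\le\ln(1+s)$,

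$$C=\frac{K\psi(s)-\psi(Ks)}{K-1}\ \ge\ \psi(s)-\frac{\ln(1+Ks)}{K-1}.$$

Here $\psi(s)$ is the information one path would carry if the band phases were known. Rich multipath of this kind makes calibration almost free.

*Impact of the timing offsets.* At low SNR, they multiply the required number of bands by $1/\kappa$. Comparing the Gaussian sum with an integral gives $\kappa\le1/N+1/(2\sqrt\pi\,\sigma B)$.

*Impact of a weak path.* Take SNRs $(s,s,\alpha s)$ and $R=r\kappa s^2$, where $0<2\alpha<r<1$ and $s$ is small. By (13) in Appendix F, the unique maximizer of $\Phi_\theta$ is the circle that moves only the third path. Under the random plan, $\tau_2-\tau_1$ is then found to accuracy $o(1/W)$, while $\tau_3-\tau_1$ cannot be found to any exponential accuracy.

## VI. Conclusions

With a fixed number of paths and many disjoint, non-adaptively placed bands, each band buys exactly $C(\theta)$ nats of accuracy in the relative delays, to first order. No change of algorithm or placement improves this exponent. The results are asymptotic in $M$ and do not give error values for two-band experiments. Adaptive plans remain open, as does whether partitions always attain the infimum in (6) for overlapping paths.

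## Appendix

### A. Proof of Lemma 1

Take any sequence of subtori $G_i$. Along a subsequence, the indicators of $\Lambda_{G_i}$ converge pointwise to the indicator of a saturated group $\Lambda_G$. Since $\Lambda_G$ is finitely generated, $G\supseteq G_i$ for large $i$. The uniform laws on $G_i$ converge weakly to that on $G$, so $I_{G_i}\to I_G$ by (3) and dominated convergence.

If $C(\theta)=0$, this produces $G\ne\{0\}$ with $I_G=0$, so $p_\theta(\cdot|x)$ is $G$-invariant. But (4) determines $x$, because $\chi$ has no zero entries, the $v(\tau_k)$ are linearly independent, and $a_k\ne0$. Hence $C(\theta)>0$.

If the $G_i$ are distinct, then $d_G>d_{G_i}$ eventually, so $\limsup\Phi(G_i)\le\Phi(G)-R$ along the subsequence. Thus only finitely many subtori come within $R/2$ of $\sup\Phi$, and the supremum is attained. As a function of $R$, it is the upper envelope of $K$ lines with slopes $0,\dots,K-1$. Away from its at most $K-1$ corners, all maximizers have the same dimension.

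Given $G_1,G_2$, define $G_0$ by $V_{G_0}=V_{G_1}\cap V_{G_2}$. Averaging both arguments of the divergence over $G_1$ and using convexity and (5) gives

$$I_{G_1+G_2}-I_{G_1}=\mathbb E D(p^{G_1}\|p^{G_1+G_2})\le\mathbb E D(p^{G_0}\|p^{G_2})=I_{G_2}-I_{G_0}.$$

Therefore $\Phi(G_1+G_2)+\Phi(G_0)\ge\Phi(G_1)+\Phi(G_2)$. The sum of two maximizers is a maximizer, which forces uniqueness away from the corners. The last assertion follows from (6). ∎

### B. Proof of the Upper Bound in Theorem 1

Fix $\theta_0$ with $C(\theta_0)<R$. Choose $G\ne\{0\}$ and $\epsilon>0$ with $Rd_G=I_G(\theta_0)+4\epsilon$. Put

$$q=p_{\theta_0}^G,\qquad Q_\theta=\prod_mq(y_m|f_m\Delta),\qquad D_\theta(x)=D(p_\theta(\cdot|x)\|q(\cdot|x)).$$

Choose a ball $\mathcal U$ around $\theta_0$ on which $D_\theta(x)\le D_{\theta_0}(x)+\epsilon$ for all $x$.

For nonzero $\lambda\in\mathbb Z^n$, the integral $\int_{\mathcal U}e^{j2\pi f\lambda^T\Delta}d\theta$ tends to zero as $|f|\to\infty$. In an admissible plan, only $O(M)$ pairs of bands lie within any fixed distance. Expanding the square therefore shows that $M^{-1}\sum_me^{j2\pi\lambda^TX_m}\to0$ in $L^2(\mathcal U)$, uniformly over admissible plans. Uniform approximation by trigonometric polynomials gives

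$$\frac1M\sum_mD_{\theta_0}(X_m)\to I_G(\theta_0)\quad\text{in }L^2(\mathcal U).$$

Given $\theta$, the ratio $\ln(L(\theta)/Q_\theta)$ is a sum of independent terms with means $D_\theta(X_m)$ and bounded variances. By Chebyshev's inequality, the event $L(\theta)>e^{M(Rd_G-\epsilon)}Q_\theta$ has probability $o(1)$ after integration over $\mathcal U$. Hence

$$\int_{\mathcal U}\Pr\nolimits_\theta\{\text{success}\}\,d\theta\le o(1)+e^{M(Rd_G-\epsilon)}\int\!\!\int_{\mathcal U}\mathbf 1\{\|\hat\Delta-\Delta\|_\infty\le e^{-MR}\}\,Q_\theta\,d\theta\,dy.$$

The density $Q_\theta$ does not change when $\Delta$ moves along $V_G$. Integrating along $V_G$ first bounds the double integral by $O(e^{-MRd_G})$. So the right side tends to zero, uniformly over plans and estimators.

Finitely many such balls cover all but an arbitrarily small prior mass of $\{C<R\}$. The prior density is bounded, so the probability of success on this set tends to zero. ∎

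### C. Proof of Theorem 2 and the Lower Bound in Theorem 1

Write $f_m=Wt_m$. A competing channel $\theta'=(b,\tau')$ has scaled error $w=W(\Delta'-\Delta)$ and phases $X_m+t_mw$. Let $\mathcal A$ be a closed ball containing all gain vectors of $\Theta$, and put

$$\mathcal B_M=\{w:\|w\|_\infty\le4M^{-1/4}W\}.$$

Call $\theta$ *generic* if the entries of $\Delta$ are linearly independent over $\mathbb Q$. Almost every $\theta$ is generic.

For $t$ uniform on $[0,1]$, let $\mu_w$ be the law of $(t,tw)$ on $[0,1]\times\mathbb T^n$. The weak closure $\mathcal M$ of these laws is compact. Let $\mu_{H,u}$ be the law of $(t,tu+g)$, with $g$ independent of $t$ and uniform on a subtorus $H$.

**Lemma 2.**

1. Every element of $\mathcal M$ has the form $\mu_{H,u}$ with $u\in\mathbb R^n$.
2. For each $\xi>0$, $\mu_{H,u}$ has a neighborhood in which every $\mu_w$ satisfies $\mathrm{dist}(w,u+V_H)<\xi$.
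3. If $\theta$ is generic and $\Psi$ is continuous on $\mathcal A\times[0,1]\times\mathbb T^n\times\mathbb T^n$, then, uniformly over $(b,w)\in\mathcal A\times\mathcal B_M$,
$$\int_0^1\Psi(b,t,tW\Delta,tw)\,dt-\int_0^1\!\!\int\Psi(b,t,x,tw)\,dx\,dt\to0.$$

*Proof.* 1) Given a sequence $w_i$, pass to a subsequence along which, for each $\lambda\in\mathbb Z^n$, $\lambda^Tw_i$ either converges or tends to infinity in modulus. The vectors of the first kind form a saturated group $\Lambda_H$. The limit is additive on this group, so it equals $\lambda^Tu$ for some $u$. By the Riemann–Lebesgue lemma, the integral of each test function $\omega(t)e^{j2\pi\lambda^Tx}$, with $\omega$ continuous, converges to its integral under $\mu_{H,u}$.

2) Let $\lambda$ range over a basis of $\Lambda_H$. The function $\cos2\pi(\lambda^Tx-t\lambda^Tu)$ has mean one under $\mu_{H,u}$. Under $\mu_w$ its mean is $\sin(\zeta)/\zeta$ with $\zeta=2\pi\lambda^T(w-u)$. This is near one only if $\zeta$ is near zero.

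3) By the Stone–Weierstrass theorem, it suffices to treat $\Psi(b,t,x,x')=\omega_1(b)\omega_2(t)e^{j2\pi(\lambda^Tx+\lambda'^Tx')}$. The difference vanishes if $\lambda=0$. Otherwise $|W\lambda^T\Delta+\lambda'^Tw|\ge W(|\lambda^T\Delta|-o(1))\to\infty$, and the Riemann–Lebesgue lemma applies. ∎

For fixed $\theta=(a,\tau)$, abbreviate $p_b=p_{(b,\tau)}$ and define

$$\ell(b,w)=\prod_m\frac{p_b(y_m|X_m+t_mw)}{p_a(y_m|X_m)}.$$

**Lemma 3.** Fix a generic $\theta$, a point $(b_0,\mu_{H,u})\in\mathcal A\times\mathcal M$ and $\eta>0$. Put

$$D_*=I_H(\theta)+\int_0^1\!\!\int D\big(p_a^H(\cdot|x)\,\|\,p_{b_0}^H(\cdot|x+tu)\big)\,dx\,dt. \tag{8}$$

The point has a neighborhood $\mathcal O$ with the following property. For any deterministic measurable sets $\mathcal T_M\subseteq\{(b,w)\in\mathcal A\times\mathcal B_M:(b,\mu_w)\in\mathcal O\}$, whp given $\theta$,

$$\int_{\mathcal T_M}\ell\le\mathrm{vol}(\mathcal T_M)\,e^{-M(D_*-3\eta)}.$$

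*Proof.* Let $q_m=p_{b_0}^H(y_m|X_m+t_mu)$. Write $\ell=\ell_1/\ell_0$, where

$$\ell_0=\prod_m\frac{p_a(y_m|X_m)}{q_m},\qquad\ell_1(b,w)=\prod_m\frac{p_b(y_m|X_m+t_mw)}{q_m}.$$

The pairs $(t_m,y_m)$ are i.i.d. By Lemma 2(3) and (5), the mean of $M^{-1}\ln\ell_0$ tends to $D_*$. Its variance is $O(1/M)$, so $\ell_0\ge e^{M(D_*-\eta)}$ whp.

Next, $\mathbb E\,\ell_1(b,w)=\big(\int_0^1\Psi(b,t,tW\Delta,tw)\,dt\big)^M$, where

$$\Psi(b,t,x,x')=\int p_a(y|x)\,\frac{p_b(y|x+x')}{p_{b_0}^H(y|x+tu)}\,dy.$$

The map $(b,\mu)\mapsto\iint\Psi\,dx\,d\mu(t,x')$ is continuous. It equals one at $(b_0,\mu_{H,u})$, because averaging over $H$ turns the numerator into the denominator. Choose $\mathcal O$ on which it is below $e^{\eta/2}$. Lemma 2(3) then gives $\mathbb E\,\ell_1\le e^{\eta M}$ throughout $\mathcal T_M$ for large $M$. By Markov's inequality, $\int_{\mathcal T_M}\ell_1\le\mathrm{vol}(\mathcal T_M)e^{2\eta M}$ whp. ∎

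We now prove Theorem 2. Let $\theta'$ be a posterior sample.

*Step 1: coarse localization.* Given $\theta$, the $y_m$ are i.i.d. with bounded fourth moments. By (4), their covariance is

$$\mathbf I+\chi\odot\sum_ks_kv(\tau_k)v(\tau_k)^H+O(1/W).$$

Since $N>K$, the moments in Section III-C are estimated within $O_P(M^{-1/2})$. Prony's method solves a nonsingular linear system and extracts simple roots, so it is smooth near the true moments. Hence $\hat\tau-\tau=O_P(M^{-1/2})$.

The sample $\theta'$ has the same joint law with the data as $\theta$. Thus $\|\tau'-\tau\|_\infty\le2M^{-1/4}$ whp. Uniformly on that region, $w\in\mathcal B_M$ and, by (3),

$$L(\theta')=L(\theta)\,\ell(b,w)\,e^{o_P(M)}. \tag{9}$$

*Step 2: a lower bound on the evidence $Z=\int L\,d\Pi$.* Divide $\Theta$ into $T\le W^{n-d_G}M^{O(1)}$ cells of diameter $O(1/M)$, on each of which the component of $\Delta$ orthogonal to $V_G$ varies by $O(1/(MW))$. Pick $\theta_i$ in cell $i$, with relative delays $\Delta_i$, and put $Q_i=\prod_mp_{\theta_i}^G(y_m|f_m\Delta_i)$.

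Given the plan, the data have density $Z$, and $T^{-1}\sum_iQ_i$ is another probability density. Markov's inequality gives $Z\ge(MT)^{-1}\sum_iQ_i$ whp. For the cell containing $\theta$, $G$-invariance and (3) give $\ln Q_i=\sum_m\ln p_\theta^G(y_m|X_m)+O_P(1)$. By Lemma 2(3) and Chebyshev's inequality, this equals $\ln L(\theta)-MI_G(\theta)+o_P(M)$. Therefore

$$Z\ge L(\theta)\,W^{-n}\,e^{M\Phi_\theta(G)-o_P(M)}. \tag{10}$$

*Step 3: the weight of the competitors.* Fix a generic $\theta\in E_G$. Let $\mathcal S_M$ be the set of $w\in\mathcal B_M$ with $|c^Tw|>\xi$ for part (a), or with $|c^Tw|\le2We^{-\epsilon M}$ for part (b). We claim that, for some $\gamma=\gamma(\theta)>0$, whp

$$\int_{\mathcal A\times\mathcal S_M}\ell\le e^{M(\Phi_\theta(G)-\gamma)}. \tag{11}$$

By compactness of $\mathcal A\times\mathcal M$, it suffices to prove such a bound on a neighborhood of each point $(b_0,\mu_{H,u})$. By Lemma 2(2), a small neighborhood corresponds to a set of volume $O(W^{d_H})$. Lemma 3 bounds its contribution by $O(e^{M(Rd_H-D_*+3\eta)})$, where $\eta$ may be chosen separately for each point. There are three cases.

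1. *$H\ne G$.* Then $Rd_H-D_*\le\Phi(H)<\Phi(G)$.

2. *$H=G$ and $u\notin V_G$.* It suffices to show $D_*>I_G$. Otherwise (8) and continuity give $p_a^G(\cdot|x)=p_{b_0}^G(\cdot|x+tu)$ for all $x$ and $t\in[0,1]$. Taking $t=0$ shows that the two kernels coincide. So $p_a^G$ is invariant under the closure $G'$ of $G+\mathbb Ru$, a subtorus of larger dimension. Then $I_{G'}=I_G$ and $\Phi(G')>\Phi(G)$, a contradiction.

3. *$H=G$ and $u\in V_G$.* In part (a), Lemma 2(2) gives a neighborhood containing no $w\in\mathcal S_M$. In part (b), $w$ lies within bounded distance of $V_G$, and $c$ does not vanish on $V_G$. The volume is then only $O(W^{d_G}e^{-\epsilon M})$, and we take $3\eta<\epsilon$.

This proves (11).

*Step 4: conclusion.* The prior density is bounded, and $d\theta'=W^{-n}\,db\,d\tau_1'\,dw$. By (9)–(11), on $E_G$ the posterior mass of the localized region with $w\in\mathcal S_M$ is at most $e^{-\gamma M+o_P(M)}$ whp. Step 1 and bounded convergence give part (a). In case (b), they give

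$$\Pr\{\theta\in E_G,\ |c^T(\Delta'-\Delta)|\le2e^{-\epsilon M}\}\to0. \tag{12}$$

Let $\mathcal E$ be the event in part (b), and let $\mathcal E'$ be the same event with $\theta'$ in place of $\theta$. Given the plan, the data and the estimate, these events are independent and equally likely. Hence $\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E')$, which tends to zero by (12). This proves Theorem 2.

For the lower bound in Theorem 1, note that $\{C>R\}\subseteq E_{\{0\}}$, and apply part (a) to each coordinate with $\xi=1$. The random plan is inadmissible with probability at most $M^2B/W\to0$. Averaging therefore yields an admissible deterministic plan with success probability at least $\Pi\{C>R\}-o(1)$. ∎

### D. Proof of Corollary 1

Fix a generic interior $\theta$ with $C(\theta)>R$, so that $\max\Phi_\theta=0$. Let $Z_{\rm win}$ be the evidence restricted to the window. The covering in Step 3, applied to all of $\mathcal B_M$ with arbitrarily small $\eta$, gives together with (9)

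$$Z_{\rm win}\le L(\theta)W^{-n}e^{o_P(M)}.$$

Consider the following trial distribution. It is uniform on a box around $\theta$, with sides $1/M$ in $(a,\tau_1)$ and $1/(MW)$ in $\Delta$. This box lies in the window whp. Independently, each pair $(\phi_m',\delta_m)$ has its conditional law given $y_m$ and the true $\theta$.

At the center of the box, band $m$ contributes exactly $\ln p_\theta(y_m|X_m)$ to the evidence lower bound. Across the box, this changes by $O((1+\|y_m\|)/M)$. The trial distribution therefore has evidence lower bound at least $\ln L(\theta)-n\ln W-O_P(\ln M)$.

It follows that $q^*$ has KL divergence $o_P(M)$ to the restricted posterior, and that $Z_{\rm win}\ge L(\theta)W^{-n}e^{-o_P(M)}$. By (9) and (11), the restricted posterior gives the set $\{\|w\|_\infty>\xi\}$ mass at most $e^{-\gamma M}$ whp, for some $\gamma>0$. Data processing bounds its $q^*$-mass by $(o_P(M)+\ln2)/(\gamma M)$, which tends to zero. ∎

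### E. Proof of Theorem 3

We use two published facts. For bounded random vectors $A_k$ with any joint law, observed as $\sqrt{\lambda_k}A_k+z_k$ in independent standard complex Gaussian noise:

- the derivative of the mutual information in $\lambda_k$ is the minimum mean-square error of $A_k$ given all outputs [15];
- the mutual information is jointly concave in $(\lambda_k)$ [16].

*Step 1: separating the paths.* Fix $x$ and $G$. Let $\omega=(g,\phi,\delta)$, and put

$$A_k(\omega)=a_ke^{j\phi-j2\pi(x_k+g_k)}v(\tau_k+\delta).$$

Observe $\sum_kA_k$ with gain $\sqrt\lambda$ and each $A_k$ separately with gain $\sqrt{1-\lambda}$. If $\omega'$ is a posterior sample, the derivative of the mutual information in $\lambda$ is

$$\sum_{k\ne l}\mathbb E\big[A_k(\omega)^HA_l(\omega)-A_k(\omega)^HA_l(\omega')\big].$$

When $|\delta-\delta'|\le\rho/2$, the Dirichlet kernel bound makes each inner product at most $\sqrt{s_ks_l}/(B\rho)$ in modulus. The opposite event has probability at most $2\Pr\{|\delta|>\rho/4\}\le2e^{-\rho^2/(32\sigma^2)}$, and on it the bound $\sqrt{s_ks_l}$ applies. Since $\sum_{k\ne l}\sqrt{s_ks_l}\le KS$, the derivative is at most $\beta/2$ in modulus. It vanishes for orthogonal paths with $\sigma=0$.

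At $\lambda=0$, known unitary maps reduce the outputs to $\sqrt{s_k}e^{j(\phi-2\pi g_k)}v(\delta)+z_k$. Call their mutual information with the input $F_G(s)$. Maximal-ratio combining gives $F_{\{0\}}(s)=F(S)$. By the chain rule, $I_G$ is the difference between the $x$-averaged informations at $\lambda=1$ for $G$ and for $\{0\}$. Hence

$$|I_G-(F_G(s)-F(S))|\le\beta.$$

*Step 2: reduction to partitions.* Let $d_G=d$. The $K$ phases $\phi-2\pi g_k$ define nonzero linear forms on $\mathbb R\times V_G$ that span its dual. Choose an ordered basis among them. Put path $k$ in block $i$ if its form lies in the span of the first $i$ basis forms but not of the first $i-1$. This gives $d+1$ nonempty blocks, with total SNRs $T_1,\dots,T_{d+1}$.

Any choice of one path per block gives linearly independent integer forms, and hence independent uniform phases. In block $i$, choose path $k$ with probability $s_k/T_i$, give it SNR $T_i$, and give the other paths SNR zero. The resulting random SNR vector has mean $s$. Concavity gives

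$$F_G(s)\ge F(T_1,\dots,T_{d+1}).$$

For $i\le d$, the $i$ smallest block totals sum to at least $s_{(1)}+\dots+s_{(i)}$. Thus $(s_{(1)},\dots,s_{(d)},S_d)$ majorizes $(T_i)$. Since $F$ is symmetric and concave, $F_G(s)-F(S)\ge J_d$. Equality holds for the subtorus that moves the $d$ weakest paths freely relative to the rest. The theorem follows.

For $\sigma=0$, $F$ is the sum of $\psi$ over its arguments. A partition of the phasors $Y_k$ with block totals $T_i$ has divergence $\sum_i\psi(T_i)-\psi(S)$. The same majorization therefore identifies (7) with the shared information. ∎

### F. Proof of Theorem 4

We need a uniform version of the second-order expansion in [17]. Let the signal $A$ have a uniform global phase, covariance $\Sigma$, and $\|A\|^2\le KS$. Odd terms average to zero, so the ratio of the output density to $\nu$ is

$$\mathcal L(y)=1+y^H\Sigma y-\mathrm{tr}\,\Sigma+O(S^2e^{c_1\|y\|}),$$

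with constants depending only on $K$. Under $\nu$, the quadratic form has variance $\|\Sigma\|_F^2$. Moreover,

$$|\mathcal L\ln \mathcal L-(\mathcal L-1)-\tfrac12(\mathcal L-1)^2|\le|\mathcal L-1|^3.$$

Hence the divergence from $\nu$ is $\frac12\|\Sigma\|_F^2+O(S^3)$.

By (5), $I_G=\mathbb ED(p\|\nu)-\mathbb ED(p^G\|\nu)$. The signal covariance under $p(\cdot|x)$ is

$$\Sigma(x)=\sum_{k,l}a_k\bar a_l\,e^{-j2\pi(x_k-x_l)}\,\chi\odot v(\tau_k)v(\tau_l)^H.$$

The characters with $k\ne l$ are distinct and nontrivial, and $\|\chi\odot v(\tau_k)v(\tau_l)^H\|_F^2=\kappa$. Write $k\sim l$ if $g_k=g_l$ for all $g\in G$. Averaging over $G$ deletes exactly the terms with $k\not\sim l$. Parseval's identity gives, uniformly in $G$,

$$I_G=\kappa\sum_{k<l,\ k\not\sim l}s_ks_l+O(S^3). \tag{13}$$

The relation $\sim$ has at least $d_G+1$ classes. If their total SNRs are $T_i$, the sum in (13) equals $\frac12(S^2-\sum_iT_i^2)$. This decreases when classes merge, and it is symmetric and concave in $(T_i)$. By the majorization in Appendix E, its minimum over $d_G=d$ is $\sum_{k\le d}\sum_{l>k}s_{(k)}s_{(l)}$, attained by isolating the $d$ weakest paths. Substitution in (6) finishes the proof. ∎
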